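# Minimax Forecast Rates for $\ell_1$-Parsimonious Vector AutoRegressive Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based identification measures the complexity of a Vector AutoRegressive Moving Average (VARMA) by the smallest $\ell_1$-norm among its representations. We determine how well a process can be forecast when this norm is at most $M$. We consider well-conditioned Gaussian VARMA$(q,q)$ processes of dimension $d$, observed for $T$ periods, with $d\ge T^2$, $q\le\sqrt T$ and $n=T/\log d$ large. The exponent of the minimax rate turns out to depend on $M$. For $q=1$, the minimax excess squared forecast error has order $n^{-1/2},n^{-1/3},n^{-1/5},n^{-1/7},\dots$ for $M$ in $(0,2),(2,4),(4,6),(6,8),\dots$. We characterize the exponent for every fixed $q$ and every fixed $M$ outside a discrete set of thresholds. If $M>2$ is fixed and $q$ exceeds a suitable multiple of $\log^2n$, the rate is $1/\log n$. Even for $q=1$, the minimax error does not vanish when $M\ge3\log n$.

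## 1 Introduction

In high-dimensional regression, a fixed bound on the $\ell_1$-norm of the coefficients leads to prediction error of order $\sqrt{\log d/T}$, and this order is minimax optimal (Raskutti, Wainwright and Yu, 2011). The size of the bound affects only the constant. For sparse Vector AutoRegressions (VAR), Basu and Michailidis (2015) give error bounds and Wang and Tsay (2023) give minimax lower bounds.

Wilms, Basu, Bien and Matteson (2023), hereafter WBBM, brought the $\ell_1$ principle to the model
$$y_t=\sum_{j=1}^p\Phi_jy_{t-j}+\sum_{j=1}^q\Theta_ja_{t-j}+a_t,\qquad y_t\in\mathbb R^d. \tag{1.1}$$
Since many coefficient arrays generate the same process, they select one of least $\ell_1$-norm. They estimate it in two phases, the first of which is a long lasso VAR. For a target of norm at most $M$, their Proposition 4.4(a) bounds the forecast error, up to measures of dependence, by
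$$M^2\max\Big\{\sqrt{\log(d^2(p+q))/T},\ \text{truncation bias},\ \Delta_\varepsilon\Big\}. \tag{1.2}$$

The Phase-I term $\Delta_\varepsilon$ depends on the sparsity of the VAR$(\infty)$ coefficients, and sparse $\Phi$ and $\Theta$ need not make those coefficients sparse. Zheng (2022) notes this last fact and imposes sparsity on a different parameterization. In fixed dimension, Paulin and Elvira (2026) estimate the VAR$(\infty)$ coefficients at a nearly parametric rate. To our knowledge, it has remained unknown what a small identified target guarantees by itself in high dimensions, and whether a better method could remove $\Delta_\varepsilon$ from (1.2).

We answer these questions for well-conditioned Gaussian processes with $p=q\le\sqrt T$, when $d\ge T^2$ and $n=T/\log d$ is large.

**I. Exact rates for fixed orders.** The minimax rate is $n^{-1/2}$ for $M<2$. Beyond this value, and off a discrete set of thresholds, it is $n^{-1/(2k+1)}$. Here $k$ is the highest order of unit root that a lag polynomial of degree $q$ can produce with an $\ell_1$ budget of $M/2$ (Proposition 4.1). Thus no method satisfies (1.2) with $\Delta_\varepsilon$ deleted.

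**II. A logarithmic rate for growing orders.** WBBM recommend orders proportional to $\sqrt T$. Orders of size $\log^2n$ already make the rate jump from $n^{-1/2}$ for fixed $M<2$ to $1/\log n$ for fixed $M>2$. At every order, uniform consistency requires $T$ to be exponentially large in $M$ (Proposition 4.2).

**III. Optimality of Phase-I.** For $1\le M\le n^{1/50}$ and $q\le n^{3/4}$, a suitably tuned lasso VAR has forecast error $O(M/\log n)$, with no sparsity assumption on the VAR$(\infty)$ coefficients (Proposition 4.4). In the logarithmic regime this is minimax optimal.

## 2 Parsimonious VARMAs

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm. For a matrix power series $A(z)=\sum_jA_jz^j$, let $\|A\|_1$ be the sum of the absolute values of all entries of all coefficients, and set
$$\|A\|_2^2=\sum_j\|A_j\|_F^2,\qquad \|A\|_{2,1}=\sum_j\|A_j\|.$$
A *lag polynomial* is a real square matrix polynomial $U$ with $U(0)=I$. Its *cost* is $|U|_1=\|U-I\|_1$. Integrals over the unit circle use normalized arc length.

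### 2.1 The Model Class

Take $p=q$, as in the default implementation of WBBM. Write (1.1) as $\Phi(L)y_t=\Theta(L)a_t$, with $a_t$ i.i.d. $N(0,\Sigma_a)$. A stable, invertible model has the VAR$(\infty)$ operator
$$\Pi(z)=\Theta(z)^{-1}\Phi(z)=I-\sum_{j\ge1}\Pi_jz^j.$$
Its equivalence class $\mathcal E_{q,q}(\Pi)$ consists of all pairs of lag polynomials of degree at most $q$ with $\Phi=\Theta\Pi$.

Fix $K>1$. Let $\mathcal V(q,M)$ be the set of stable, invertible Gaussian VARMA$(q,q)$ processes for which
$$\max_{|z|\le1}\|\Pi(z)^{\pm1}\|\le K,\qquad \|\Sigma_a^{\pm1}\|\le K, \tag{2.1}$$
$$\min_{(\Phi,\Theta)\in\mathcal E_{q,q}(\Pi)}\big(|\Phi|_1+|\Theta|_1\big)\le M. \tag{2.2}$$
Condition (2.1) is what we mean by well-conditioned. If $f_y$ is the spectral density, it places the eigenvalues of $2\pi f_y$ in $[K^{-3},K^3]$. Condition (2.2) says exactly that the $\ell_1$-identified target $(\Phi^{(0)},\Theta^{(0)})$ of WBBM has norm at most $M$.

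### 2.2 The Cost of a Unit Root

Condition (2.1) allows $\Phi$ and $\Theta$ to have roots near the unit circle, provided that they nearly cancel. Near cancellation is a familiar source of weak identification in fixed dimension (Andrews and Cheng, 2012). In high dimensions it also lets small coefficients carry a large signal.

For intuition, let $x_t$ be vector white noise, let $\rho=1-\epsilon$ and $\|b\|\asymp1$, and consider
$$(1-\rho L)u_t=\epsilon\,b^\top x_{t-1}+(1-\rho L)e_t.$$
The predictable part of $u_t$ has variance of order $\epsilon$, so the data can locate about $n\epsilon$ coordinates of $b$. Spreading $b$ over that many coordinates gives a model of cost about $2+\epsilon\sqrt{n\epsilon}$. This stays bounded up to $\epsilon\asymp n^{-1/3}$. Roots of higher order amplify more strongly, but they also cost more.

For $U(z)=I+\sum_{j=1}^qU_jz^j$, let $\mathcal C_U$ be the companion matrix, with first block row $-[U_1:\cdots:U_q]$ and identity blocks on the subdiagonal. Then $\det U(z)=\det(I-z\mathcal C_U)$. Define
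$$\mu_q(k)=\inf\big\{|U|_1:\ \mathcal C_U\text{ has a Jordan block of size}\ge k\text{ with eigenvalue of modulus }1\big\},$$
where $U$ ranges over lag polynomials of degree at most $q$ and of any dimension. The sequence $\mu_q(k)$ is non-decreasing in $k$.

**Proposition 2.1.** *For all $q,k\ge1$,*
$$\max\{1,k/(eq)\}\le\mu_q(k)\le k.$$
*Moreover, $\mu_1(k)=k$.*

The proof is in Appendix A. In particular, $\mu_q(1)=1$, and a bounded interval contains only finitely many of the thresholds $2\mu_q(k)$.

## 3 Estimation and Forecasting

Let $y_t^*=y_t-a_t$ be the optimal forecast. We use two losses:
$$\mathcal L_F=\frac1T\sum_{t=1}^T\|\tilde y_t-y_t^*\|^2,\qquad \mathcal L_\Pi=\|\widehat\Pi-\Pi\|_2^2.$$
The first is the in-sample forecast error studied by WBBM. The second equals, within factors $K^{\pm3}$, the excess one-step mean squared error of the fitted filter on an independent path.

Let $R(q,M)$ be the minimax expected loss over $\mathcal V(q,M)$, among all procedures based on $y_1,\dots,y_T$. **Every statement about $R(q,M)$ holds for both losses.** Our lower bounds also hold if $T$ presample observations are supplied.

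### 3.1 Least Squares on a Net

By Maurey's argument (Pisier, 1981), for each integer $m\ge1$ the $\ell_1$-ball of radius $M$ in $\mathbb R^{2qd^2}$ is covered by $(4qd^2+1)^m$ Euclidean balls of radius $M/\sqrt m$. From each ball choose, if possible, one pair of cost at most $M$ that represents a member of $\mathcal V(q,M)$.

Call the resulting operators $\Pi^1,\dots,\Pi^N$, and put
$$f_t^i=\sum_{j<t}\Pi^i_jy_{t-j},\qquad \hat\imath\in\operatorname*{argmin}_i\sum_{t=1}^T\|y_t-f_t^i\|^2. \tag{3.1}$$
We return $\tilde y_t=f_t^{\hat\imath}$ and $\widehat\Pi=\Pi^{\hat\imath}$. This procedure uses $q$, $M$ and $K$, and it is not computationally efficient. It serves to show that the lower bounds are attained.

### 3.2 The Phase-I Lasso

Given $\tilde p$ presample observations, Phase-I of WBBM solves
$$\min_{B_1,\dots,B_{\tilde p}}\ \frac1T\sum_{t=1}^T\Big\|y_t-\sum_{j=1}^{\tilde p}B_jy_{t-j}\Big\|^2+\lambda\|B\|_1. \tag{3.2}$$
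We use its fitted values as forecasts.

## 4 Theoretical Properties

Throughout, we assume
$$d\ge T^2,\qquad 1\le q\le\sqrt T,\qquad n=T/\log d\ge n_0.$$
The positive constants $c,C,n_0$, and those implicit in $\asymp$, may depend on $K$ and on the quantities declared fixed in each statement.

### 4.1 Fixed Orders

**Proposition 4.1 (Staircase of rates).** *Fix $q\ge1$ and $M>0$. Then*
$$R(q,M)\asymp\begin{cases}n^{-1/2},&M<2,\\ n^{-1/(2k+1)},&2\mu_q(k)<M<2\mu_q(k+1),\quad k\ge1.\end{cases}$$
*In particular, $R(1,M)\asymp(\log d/T)^{1/(2k+1)}$ for $2k<M<2k+2$ and $k\ge1$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The exponent does not depend on $K$. The slow rates therefore occur among processes whose spectral densities are arbitrarily close to that of white noise.

### 4.2 Growing Orders and Growing Norms

**Proposition 4.2 (Logarithmic rate).**

*(a) Fix $0<M<2$. Then $R(q,M)\asymp n^{-1/2}$, uniformly in $q$.*

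*(b) Uniformly in $q$ and in $1\le M\le n^{1/50}$, we have $R(q,M)\le CM/\log n$.*

*(c) Fix $M_0>2$. There is a constant $C_1$ such that, if $M_0\le M\le n^{1/50}$ and either $q\ge C_1\log^2n$ or $M\ge3\log n$, then*
$$R(q,M)\asymp\frac{M}{\log n}.$$

Part (b) shows that a bounded identified target is enough for consistent forecasting when $\log d/T\to0$. Part (c) shows that convergence is only logarithmic at the orders recommended by WBBM. Since the classes increase with $M$, it also shows that the risk is bounded away from zero whenever $T\le e^{M/3}\log d$, even for VARMA$(1,1)$.

A fixed rate of decay for the VAR$(\infty)$ coefficients does not restore a bound that is polynomial in $M$ and decays as a power of $n$.

**Proposition 4.3 (Geometric decay).** *Fix $\bar\rho,\gamma\in(0,1)$. For a suitable $C$, the processes in $\mathcal V(1,C\log n)$ that satisfy $\|\Pi_j\|\le\bar\rho^{\,j}$ for all $j\ge1$ have minimax risk at least $cn^{-\gamma}$, under either loss.*

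**Remark 4.1 (The Phase-I term).** These results do not contradict (1.2). They show that its last term is indispensable. In our examples, the dependence measure $K_y$ of WBBM is $O(1+M)$, and the truncation bias at $\tilde p\ge T^{2/5}$ is smaller than every power of $1/T$. For fixed $M$, the proofs also give the lower bounds with probability bounded away from zero, so they apply to $O_{\mathbb P}$ statements.

**Remark 4.2 (Stable representations).** As in WBBM, the minimum in (2.2) runs over the whole equivalence class. The lower bounds for $q=1$, and those of Propositions 4.2 and 4.3, remain valid if the representation of cost at most $M$ must itself be stable and invertible.

### 4.3 Forecast Error in Phase-I

**Proposition 4.4 (Lasso VAR).** *Suppose that $1\le M\le n^{1/50}$, $q\le n^{3/4}$ and $qn^{1/20}\le\tilde p\le T$. Fix a sufficiently large $A$, depending on $K$, and take $\lambda=An^{-1/2}$. Then the fitted values of (3.2) satisfy*
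$$\sup_{\mathcal V(q,M)}\mathbb E\,\mathcal L_F\le CM/\log n.$$

The proof is in Appendix D. When Proposition 4.2(c) also applies, no second phase can improve this worst-case error by more than a constant factor. Gains on particular processes remain possible.

## 5 Conclusion

A bound on the $\ell_1$-norm restricts a VARMA much less than it restricts a regression. Part of the budget can be spent on nearly cancelling roots, and these roots amplify the remaining coefficients. The strength of the amplification determines the minimax rate.

Several questions remain. We have not determined the rate at the thresholds $M=2\mu_q(k)$, or evaluated those thresholds for $q,k\ge2$. Unequal fixed orders are covered only by inclusion between classes with equal orders. We also do not know whether all the exponents of Proposition 4.1 can be attained in polynomial time.

## Appendix A: Key Technical Ingredients

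Let $\sigma_i(\cdot)$ denote singular values. For a lag polynomial $U$, let $N_\tau(z)$ count the singular values of $U(z)$ below $\tau$.

**Lemma A.1.** *Let $U$ have degree at most $q$ and cost at most $A$.*

*(i) If $r\ge1$ and $|z|\le r$, then $|\det U(z)|\le\exp(Ar^q)$.*

*(ii) On the unit circle, $\sigma_{\min}(U)\ge e^{-A}|\det U|$ and $N_{1/2}\le2A$.*

*(iii) For $0<\tau<1$, we have $\int N_\tau\le A/\log(1/\tau)$.*

*Proof.* The nuclear norm is at most the entrywise $\ell_1$-norm, and $\sigma_i(U)\le1+\sigma_i(U-I)$. Hence
$$\prod_i\max\{1,\sigma_i(U(z))\}\le\exp(Ar^q)\qquad(|z|\le r).$$
This gives (i) and the first part of (ii). On a subspace of dimension $N_{1/2}$ we have $\|(U-I)x\|\ge\|x\|/2$, so the nuclear norm of $U-I$ is at least $N_{1/2}/2$.

Jensen's formula gives $\int\log|\det U|\ge0$. Therefore
$$\int\sum_i\log_+(1/\sigma_i(U))\le\int\sum_i\log_+\sigma_i(U)\le A,$$
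which implies (iii). ∎

*Proof of Proposition 2.1.* Let $H$ be the $k\times k$ nilpotent shift. The polynomial $I-z(I+\eta H)$ is admissible for every $\eta>0$, and its cost is $k+(k-1)\eta$. Thus $\mu_q(k)\le k$.

Now let $U$ be admissible. It is singular at a point of the circle, so $|U|_1\ge1$. Its determinant has a zero of multiplicity at least $k$ there. Jensen's formula at radius $e^{1/q}$ and Lemma A.1(i) give $k/q\le e|U|_1$. If $q=1$, the moduli of the eigenvalues of $U_1$ sum to at most its nuclear norm, so $k\le|U|_1$. ∎

The next lemma converts a restriction on exact unit roots into a bound that is uniform over all dimensions.

**Lemma A.2.** *Fix $q,k\ge1$ and $A<\mu_q(k+1)$. For every lag polynomial $U$ of degree at most $q$ and cost at most $A$, there is a set $Z\subset\mathbb C$ of at most $C$ points such that*
$$\sigma_{\min}(U(z))\ge c\operatorname{dist}(z,Z)^k\qquad(|z|=1).$$

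*Proof. Step 1: roots cannot cluster.* We claim that, for some $\gamma\in(0,1)$, no such $\det U$ has $k+1$ zeros within distance $\gamma$ of a point of the circle. Zeros are counted with multiplicity.

Otherwise there is a sequence $U^{(i)}$ whose companion matrices $\mathcal C_i$ have $k+1$ eigenvalues tending to some $\lambda$ with $|\lambda|=1$. Add any missing complex conjugates. Choose a real invariant subspace with exactly these eigenvalues, of dimension $h\le2k+2$, and an orthonormal basis $W_i$ of it. Then
$$\mathcal C_iW_i=W_i\Lambda_i,\qquad\|\Lambda_i\|\le1+A.$$
Along a subsequence, $h$ is constant and $\Lambda_i\to\Lambda$. The eigenvalues of $\Lambda$ lie in $\{\lambda,\bar\lambda\}$, and $\lambda$ has multiplicity at least $k+1$.

Let $\eta>0$ be small. Joining the real Jordan blocks of $\Lambda$ by small superdiagonal entries or blocks gives a real matrix $\Lambda'$, within $\eta$ of $\Lambda$, with a Jordan block of size at least $k+1$ at $\lambda$. Fix $i$ so large that $\|\Lambda_i-\Lambda'\|\le2\eta$, and write $V=[U^{(i)}_1:\cdots:U_q^{(i)}]$.

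By the companion structure, $W_i$ has blocks $X\Lambda_i^{q-1},\dots,X\Lambda_i,X$ for some $X$, and
$$VW_i=-X\Lambda_i^q.$$
The entries of $W_i$ are at most one in absolute value, so $\|X\Lambda_i^q\|_1\le hA$. Since $\Lambda_i^{-1}$ is bounded, $\|X\|_1\le C$. Here and below, $C$ does not depend on $i$ or $\eta$.

Let $W'$ have blocks $X\Lambda'^{\,q-1},\dots,X$. For small $\eta$,
$$\|W'-W_i\|_1\le C\eta,\qquad\|W'\|_1\le C,\qquad\|(W'^\top W')^{-1}\|\le2.$$
The residual $E=VW'+X\Lambda'^{\,q}$ therefore has $\|E\|_1\le C\eta$. Define a lag polynomial $U'$ by the coefficients
$$V'=V-E(W'^\top W')^{-1}W'^\top.$$
The entrywise $\ell_1$-norm is submultiplicative, so $|U'|_1\le A+C\eta$. Also $\mathcal C_{U'}W'=W'\Lambda'$, and $W'$ is injective. Hence $\mu_q(k+1)\le A+C\eta$, a contradiction for small $\eta$.

*Step 2: a lower bound on the determinant.* Let $z_1,\dots,z_N$ be the zeros of $\det U$ in $|z|\le2$. Jensen's formula at radius $4$ gives $N\le A4^q/\log2$.

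The polynomial $g=\det U/\prod_j(z-z_j)$ has no zeros in $|z|\le2$, and $|g(0)|\ge2^{-N}$. By the maximum principle, $|g|\le\exp(A3^q)$ on $|z|\le3$. Harnack's inequality for $A3^q-\log|g|$ now gives $|g|\ge c$ on the unit circle.

Take $Z=\{0,z_1,\dots,z_N\}$, so that $\operatorname{dist}(z,Z)\le1$ on the circle. Step 1 yields
$$|\det U(z)|\ge c\gamma^N\operatorname{dist}(z,Z)^k.$$
Lemma A.1(ii) completes the proof. ∎

We treat three cases together, using the function
$$\omega(\delta)=\begin{cases}\delta^2&\text{Case 1: fixed }M<2,\\ \delta^{1/k}&\text{Case 2: fixed }q,\ k\ge1\text{ and }M<2\mu_q(k+1),\\ M/\log n+n^{1/50}\delta^2&\text{Case 3: }1\le M\le n^{1/50}.\end{cases}$$

**Lemma A.3.** *Let $(\Phi,\Theta)$ have cost at most $M$ and represent a member of $\mathcal V(q,M)$. Let $G$ be a matrix polynomial of degree at most $q$ with $\|G\|_2\le\delta\le2M$. If, on the unit circle,*
$$\|D(z)\|\le2K,\qquad\|\Theta(z)D(z)\|_F\le2K\|G(z)\|_F,$$
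*then $\|D\|_2^2\le C\omega(\delta)$.*

*Proof.* Split $D(z)$ according to whether the right singular vectors of $\Theta(z)$ have singular value below $\tau$. With $N_\tau$ referring to $\Theta$, this gives
$$\|D(z)\|_F^2\le4K^2\big(N_\tau(z)+\tau^{-2}\|G(z)\|_F^2\big). \tag{A.1}$$
Case 3 follows from Lemma A.1(iii) with $\tau=n^{-1/100}$.

One of $\Phi,\Theta$, say $U$, has cost at most $M/2$. Since $\Phi=\Theta\Pi$, we have $\sigma_{\min}(\Theta)\ge\sigma_{\min}(U)/K$. Case 1 follows from $\sigma_{\min}(U)\ge1-M/2$.

In Case 2, $\|G(z)\|_F\le\sqrt{q+1}\,\delta$. Lemma A.2, together with (A.1) at $\tau=1/2$, gives
$$\|D(z)\|_F^2\le C\min\{1,\delta^2\operatorname{dist}(z,Z)^{-2k}\}.$$
Each point of $Z$ contributes at most $C\int_0^\infty\min\{1,\delta^2t^{-2k}\}\,dt\le C\delta^{1/k}$ to the integral. ∎

We record two consequences. If $\Pi'$ has the representation $(\Phi',\Theta')$, then
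$$\Theta(\Pi-\Pi')=(\Phi-\Phi')-(\Theta-\Theta')\Pi'.$$
For members of $\mathcal V(q,M)$ with representations of cost at most $M$, it follows that
$$\|\Pi-\Pi'\|_2^2\le C\omega\big(\|[\Phi-\Phi':\Theta-\Theta']\|_2\big). \tag{A.2}$$

Next, for $h\ge1$, apply the same argument to $\Pi'(z)=\Pi(e^{-1/h}z)$, with $\Phi$ and $\Theta$ dilated in the same way. The coefficients move by at most $M\min\{1,q/h\}$. Since $1-e^{-j/h}\ge1-e^{-1}$ for $j\ge h$,
$$\sum_{j\ge h}\|\Pi_j\|_F^2\le C\omega(M\min\{1,q/h\}). \tag{A.3}$$

Finally, a centered Gaussian vector $\xi$ with covariance of norm at most $\kappa$ satisfies
$$\mathbb E\exp\{-\|\xi\|^2/(2\kappa)\}\le\exp\{-\mathbb E\|\xi\|^2/(4\kappa)\}. \tag{A.4}$$
To see this, diagonalize the covariance and use $\log(1+x)\ge x/2$ on $[0,1]$.

## Appendix B: Proofs of the Upper Bounds in Propositions 4.1 and 4.2

For the procedure (3.1), put
$$S_i=\sum_{t=1}^T\|f_t^i-y_t^*\|^2,\qquad G_i=\sum_{t=1}^Ta_t^\top(f_t^i-y_t^*),\qquad s_i=\mathbb ES_i.$$
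The vector $f_t^i-y_t^*$ depends only on the past. Successive conditioning gives $\mathbb EG_i=0$ and
$$\mathbb E\exp\{(2G_i-S_i/2)/(4K)\}\le1.$$
Thus $\mathbb E\max_i(2G_i-S_i/2)\le4K\log N$. Since $\hat\imath$ minimizes $S_i-2G_i$,
$$\mathbb ES_{\hat\imath}\le2\min_is_i+8K\log N. \tag{B.1}$$

The vector $(f_t^i)_{t\le T}$ is obtained from $(y_t)_{t\le T}$ by a block Toeplitz matrix of norm at most $1+K$. Hence the Gaussian vector $(f_t^i-y_t^*)_{t\le T}$ has covariance of norm at most $C$. By (A.4), $\mathbb E\max_i(s_i/2-S_i)\le C\log N$, and so
$$\mathbb Es_{\hat\imath}\le2\mathbb ES_{\hat\imath}+C\log N. \tag{B.2}$$

The bounds on the spectral density give
$$s_i\asymp\sum_{t=1}^T\Big(\sum_{j<t}\|\Pi^i_j-\Pi_j\|_F^2+\sum_{j\ge t}\|\Pi_j\|_F^2\Big).$$
Set $\bar\omega=T^{-1}\sum_{t\le T}\omega(M\min\{1,q/t\})$. Applying (A.3) to $\Pi$ and to $\Pi^i$, we obtain
$$s_i/T\le C(\|\Pi^i-\Pi\|_2^2+\bar\omega),\qquad\|\Pi^i-\Pi\|_2^2\le C(s_i/T+\bar\omega).$$

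Some pair in the net lies within $2M/\sqrt m$ of a least-cost representation of $\Pi$, and $\log N\le Cm\log d$. By (A.2), (B.1) and (B.2), both expected losses are at most
$$C\big\{\omega(2M/\sqrt m)+m/n+\bar\omega\big\}.$$

- In Case 1, take $m=\lceil\sqrt n\rceil$. Since $\bar\omega\le Cq/T\le Cn^{-1/2}$, the bound is $Cn^{-1/2}$.
- In Case 2, take $m=\lceil n^{2k/(2k+1)}\rceil$. Since $\bar\omega\le CT^{-1/k}\log T$, the bound is $Cn^{-1/(2k+1)}$.
- In Case 3, take $m=\lceil\sqrt n\rceil$. The bound is $C(M/\log n+M^2n^{1/50-1/2})\le CM/\log n$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 From an Amplifying Filter to a Lower Bound

All our constructions use the following lemma. Its testing step is the standard combination of a sparse packing with Fano's inequality, as in Raskutti, Wainwright and Yu (2011). Put $s_0=\min\{K-1,1/13\}$.

**Lemma C.1.** *Let $U$ be an $r\times r$ lag polynomial of degree at most $q$. Let $\psi(z)=\sum_{j\ge1}\psi_jz^j$, with $\psi_j\in\mathbb R^r$, satisfy $\|\psi\|_{2,1}\le1$, and suppose that $U\psi$ is a polynomial of degree at most $q$. Put $v=\|\psi\|_2^2$.*

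*Let $0<s\le s_0$ satisfy $nvs^2\ge1$, and let $J\le n^{1/50}$ be a positive integer with $rJ\le d/2$. If*
$$J\big(2|U|_1+6s^2\sqrt{nv}\,\|U\psi\|_1\big)\le M, \tag{C.1}$$
*then $R(q,M)\ge Jvs^2/64$.*

*Proof. The packing.* Put $m=\lfloor d/(2J)\rfloor$, $\ell=\lceil35nvs^2\rceil$ and $Q=\lfloor m/\ell\rfloor$. Since $d\ge T^2$ and $v\le1$, we have $Q\ge d^{1/3}$ for large $n$.

Take $\ell$ disjoint groups of $Q$ coordinates in $\mathbb R^m$. Consider the vectors with exactly one nonzero entry, equal to $s/\sqrt\ell$, in each group. Greedy selection gives at least
$$Q^\ell/(2^\ell Q^{\ell/2})\ge d^{\ell/7}\ge e^{5Tvs^2}$$
such vectors, any two of which differ in at least $\ell/2$ groups. Retain $N=\lceil e^{4Tvs^2}\rceil$ of them. They satisfy
$$\|b\|=s,\qquad\|b\|_1\le6s^2\sqrt{nv},\qquad\|b-b'\|\ge s\quad(b\ne b').$$

*The processes.* Let $x_t\in\mathbb R^m$ and $e_t\in\mathbb R^r$ be independent standard Gaussian white noises, and put
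$$u_t=\psi(L)b^\top x_t+e_t.$$
The process $(u_t,x_t)$ has
$$\Pi=\begin{pmatrix}I&-\psi b^\top\\0&I\end{pmatrix},\qquad\Theta=\begin{pmatrix}U&0\\0&I\end{pmatrix},\qquad\Phi=\begin{pmatrix}U&-U\psi b^\top\\0&I\end{pmatrix}.$$
Take $J$ independent blocks of this form, each with its own $b$, and fill the remaining coordinates with white noise. Then $\Sigma_a=I$ and $\|\Pi^{\pm1}\|_{2,1}\le1+s\le K$. Condition (C.1) gives (2.2).

If $\det U$ has no zeros in the closed disc, the displayed representation is stable and invertible. In general, take a minimal polynomial basis $[\Phi^\circ:\Theta^\circ]$ of the row space of $[\Phi:\Theta]$ over $\mathbb R(z)$. Such a basis has full row rank at every $z\in\mathbb C$, and its degree does not exceed that of any polynomial basis (Forney, 1975). It equals $\Theta^\circ[\Pi:I]$, and $\Pi^{\pm1}$ are rational and bounded on the closed disc. Hence $\Phi^\circ$ and $\Theta^\circ$ are nonsingular there. Multiplication by $\Theta^\circ(0)^{-1}$ gives a stable, invertible representation of order $q$. All the processes therefore belong to $\mathcal V(q,M)$.

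*The testing argument.* Give the $J$ vectors independent uniform priors, and consider one block. The other blocks supply only independent randomization. Reveal the entire path of $x$.

With up to $2T$ observations of $u$, the Kullback–Leibler divergence of the law under $b$ from the law under $b=0$ is at most $Tvs^2$. By Fano's inequality, every rule for recovering $b$ errs with probability at least
$$1-\frac{Tvs^2+\log2}{\log N}\ge\frac12.$$
The candidate filters have pairwise squared distance at least $vs^2$. Selecting the candidate nearest to $\widehat\Pi$ shows that this block contributes at least $vs^2/8$ to the Bayes risk under $\mathcal L_\Pi$.

For $b\ne b'$, the vector
$$\xi=\big(\psi(L)(b-b')^\top x_t\big)_{1\le t\le T}\big/\|b-b'\|$$
is Gaussian, and its covariance has norm at most $1$ and trace $Tv$. By (A.4),
$$\mathbb P(\|\xi\|^2\le Tv/4)\le e^{-Tv/8}.$$
There are at most $e^{10Tvs^2}\le e^{Tv/16}$ pairs. With probability at least $3/4$, all candidate paths of optimal forecasts are therefore separated by squared distance $Tvs^2/4$.

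On this event, the nearest-path rule can err only if the block contributes at least $vs^2/16$ to $\mathcal L_F$. So that contribution occurs with probability at least $1/4$. Summing the expected losses over the blocks proves the lemma. ∎

### C.2 Fixed Orders

For $M<2$, take $U=1$, $\psi=z$, $J=1$ and $s^2=M/(6\sqrt n)$. This gives $R(q,M)\ge cn^{-1/2}$ for every $q$, as required in Propositions 4.1 and 4.2(a).

Now let $M>2\mu_q(k)$. Fix $U^\circ$ with $2|U^\circ|_1<M$ whose companion matrix $\mathcal C$ has a Jordan block of size at least $k$ at some $\lambda$ with $|\lambda|=1$. Choose $w$ with
$$(\mathcal C-\lambda I)^kw=0\ne(\mathcal C-\lambda I)^{k-1}w.$$
For $j\ge1$, let $g_j$ be the last block of $\mathcal C^{j-1}w$. The last block of an eigenvector of $\mathcal C$ is nonzero. Thus $g_j=\lambda^jP(j)$ for a vector polynomial $P$ of degree exactly $k-1$. The companion structure also gives
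$$g_j+\sum_{i=1}^qU^\circ_ig_{j-i}=0\qquad(j>q). \tag{C.2}$$

Put $\epsilon=n^{-1/(2k+1)}$ and $\rho=1-\epsilon$. Then
$$\sum_j\rho^j\|g_j\|\le C_2\epsilon^{-k},\qquad\sum_j\rho^{2j}\|g_j\|^2\asymp\epsilon^{1-2k}.$$
Replace $g$ by its real or imaginary part, whichever contributes more to the second sum. Both estimates and (C.2) are preserved. Define
$$U(z)=U^\circ(\rho z),\qquad\psi_j=\epsilon^k\rho^jg_j/C_2.$$

We have $\|\psi\|_{2,1}\le1$ and $v\asymp\epsilon$. By (C.2), $U\psi$ has degree at most $q$, and $\|U\psi\|_1\le C\epsilon^k$. For $J=1$, the left side of (C.1) is at most
$$2|U^\circ|_1+Cs^2\sqrt n\,\epsilon^{k+1/2}=2|U^\circ|_1+Cs^2.$$
A small constant $s$ makes this at most $M$, and $nvs^2\ge1$ for large $n$. Hence $R(q,M)\ge c\epsilon$, which completes Proposition 4.1.

For $q=1$ we may take $U^\circ=I-z(I+\eta H)$, so that $U$ is nonsingular on the closed disc. ∎

### C.3 Growing Norms

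Fix $\beta\ge2$ and put $r=\lceil\log n/(2\log\beta)\rceil$. Let $H$ be the $r\times r$ shift, with $H\mathbf e_i=\mathbf e_{i-1}$ and $H\mathbf e_1=0$. Take
$$U=I-\beta zH,\qquad\psi=\sum_{j=1}^r\beta^{j-1-r}\mathbf e_{r+1-j}z^j.$$
Then $\det U=1$, $\|\psi\|_{2,1}\le1$, $v\ge\beta^{-2}$ and $U\psi=\beta^{-r}z\mathbf e_r$. Since $\beta^{-r}\le n^{-1/2}$, the cost per block in (C.1) is at most
$$1+\beta\log n/\log\beta.$$

For $\beta=e$ and $s=s_0$, this is at most $3\log n$ for large $n$. Taking $J=\lfloor M/(3\log n)\rfloor$ proves the lower bound of Proposition 4.2(c) when $M\ge3\log n$.

For Proposition 4.3, choose $\beta$ with $\log(1/\bar\rho)/\log\beta\le\gamma$, and take $J=1$ and $s=s_0\bar\rho^{\,r}$. Then $\|\Pi_j\|=s\|\psi_j\|\le\bar\rho^{\,j}$ for all $j$. Also $vs^2\ge cn^{-\gamma}$, so $nvs^2\ge1$ for large $n$. The proof of Lemma C.1 uses only these processes and gives the claim. ∎

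### C.4 Growing Orders

We construct a stable scalar polynomial of cost nearly $1$ that is exponentially small on a short arc. We then construct a filter concentrated on that arc. Such small-arc problems were studied by Borwein and Erdélyi (1997). Our function is a rational relative of the damped singular inner functions that Jana, Polyanskiy and Wu (2020) use to obtain a logarithmic rate in a sampling problem.

Set
$$\eta=\min\Big\{\frac12,\frac{M_0-2}{19}\Big\},\quad k=\lceil\log n\rceil,\quad a=\frac{\eta^2}k,\quad w=\frac a{20},\quad N=\lceil8k/w\rceil.$$

*The polynomial.* For $0<x<1$, let
$$B_x(z)=\frac{1-z}{1-(1-x)z}.$$
Direct calculation gives
$$\|B_x\|_1=2,\qquad(1-z)(B_x-1)=-xzB_x,\qquad(1-z)^2B_x'=-xB_x^2.$$
Also $|B_x|\le2/(2-x)\le e^x$ on the closed disc.

Put $h=(1-z)^2(B_a^k-1)$. Then $h(0)=0$ and
$$h'=2az\sum_{j=1}^kB_a^j-kaB_a^{k+1}.$$
Thus $|h'|\le3\eta^2e^{2\eta^2}\le5\eta^2$ on the circle. Cauchy–Schwarz and Parseval give
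$$\|h\|_1\le\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\|h'\|_2\le7\eta^2.$$
Consequently the function
$$f=(1-z)B_\eta B_a^k=1-z-\eta zB_\eta+\frac h{1-(1-\eta)z}$$
satisfies $\|f-1\|_1\le1+9\eta$.

Let $U$ be the Taylor polynomial of degree $N$ of $f((1-w)z)$. Then $U(0)=1$, $|U|_1\le1+9\eta$, and
$$|U(z)-f((1-w)z)|\le6e^{-8k}\qquad(|z|\le1).$$
For $|\zeta|\le1-w$ we have $|1-\zeta|\ge w$, $|B_\eta(\zeta)|\ge w/2$ and
$$|B_a(\zeta)|^{-1}=|1+a\zeta/(1-\zeta)|\le21.$$
Hence $|f(\zeta)|\ge w^221^{-k}/2>6e^{-8k}$ for large $n$, and $U$ has no zeros in the closed disc.

If $|t|\le w$ and $\zeta=(1-w)e^{it}$, then $|1-\zeta|\le a/10$. This gives $|B_a(\zeta)|\le1/10$ and $|(1-\zeta)B_\eta(\zeta)|\le1$. Therefore
$$|U(e^{it})|\le10^{-k}+6e^{-8k}\le e^{-k}\qquad(|t|\le w). \tag{C.3}$$

*The filter.* Let $\chi$ be the sum of two independent uniform variables on $[-w/4,w/4]$, and put $\sigma=4\sqrt k/w$. Define
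$$c_j=\mathbb E[e^{ij\chi}]\,e^{-j^2/(2\sigma^2)},\qquad\psi(z)=\frac{z^{N+1}\sum_{|j|\le N}c_jz^j}{\sum_{|j|\le N}c_j}.$$
The expectation equals $\{\sin(wj/4)/(wj/4)\}^2$. Thus $0\le c_j\le\min\{1,16/(wj)^2\}$, and $c_j\ge1/2$ for $|j|\le1/w$. It follows that the denominator has order $1/w$, and that
$$\psi(0)=0,\qquad\|\psi\|_1=1,\qquad v\asymp w\asymp1/\log n.$$

For $w\le|t|\le\pi$, the point $t+\chi$ has distance at least $w/2$ from $2\pi\mathbb Z$. Poisson summation gives
$$0\le\sum_{j\in\mathbb Z}c_je^{ijt}=\sigma\sqrt{2\pi}\;\mathbb E\sum_{l\in\mathbb Z}e^{-\sigma^2(t+\chi-2\pi l)^2/2}\le C\sigma e^{-2k}.$$
The omitted coefficients satisfy
$$\sum_{|j|>N}c_j\le Cw^{-1}e^{-N^2/(2\sigma^2)}\le Cw^{-1}e^{-2k}.$$
Hence $|\psi(e^{it})|\le Ce^{-k}$ for $w\le|t|\le\pi$.

*The product.* On the whole circle, $|U|\le7$ and $|\psi|\le1$. Together with (C.3), this gives $|U\psi|\le Ce^{-k}$ there. The degree of $U\psi$ is at most $3N+1\le C_1\log^2n$. Parseval and Cauchy–Schwarz then give
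$$\|U\psi\|_1\le C\log n/n.$$

With $s=s_0$, we have $nvs^2\ge1$ for large $n$, and the cost per block in (C.1) is at most
$$2+18\eta+C\log n/\sqrt n\le M_0.$$
Lemma C.1 with $J=\lfloor M/M_0\rfloor$ yields $R(q,M)\ge cM/\log n$. This completes Proposition 4.2. ∎

## Appendix D: Proof of Proposition 4.4

We use $\omega$ from Case 3, and a representation $(\Phi,\Theta)$ of cost at most $M$.

*A sparse approximating VAR.* Put $m=\lceil n^{1/20}\rceil$ and $h=qn^{1/20}$. Select the $m$ coefficients of $[\Phi-I:\Theta-I]$ that are largest in absolute value. The others have Euclidean norm at most $M/\sqrt m$. Let $P$ project onto the at most $2m$ series that index a row or column of a selected coefficient, and put $P^\perp=I-P$.

We have the identities
$$\Theta(\Pi-I)P^\perp=(\Phi-\Theta)P^\perp,\qquad\Pi-I=(\Phi-I)-(\Theta-I)\Pi.$$
The first, with Lemma A.3, gives $\|(\Pi-I)P^\perp\|_2^2\le C\omega(M/\sqrt m)$. The second gives $\|P^\perp(\Pi-I)\|_2\le2KM/\sqrt m$ and $\|\Pi-I\|_2\le KM$.

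Set $B_j^\circ=P\Pi_jP$ for $j<h$, and $B_j^\circ=0$ otherwise. By (A.3) and the bound on the spectral density, the forecasts of this VAR satisfy
$$\mathbb E\,\mathcal L_F(B^\circ)\le C\{\omega(M/\sqrt m)+\omega(Mn^{-1/20})\}\le CM/\log n.$$
It has at most $4m^2h$ nonzero coefficients, so
$$\|B^\circ\|_1\le2m\sqrt h\,KM\le CMn^{9/20}.$$

*The lasso bound.* Fix coordinates $i,l$ and a lag $j\le\tilde p$. The Gaussian vector $(y_{t-j,l})_{t\le T}$ has covariance of norm at most $K^3$. Thus $\sum_ty_{t-j,l}^2\le8K^3T$, except with probability $e^{-T}$. The exponential martingale bound then gives
$$\mathbb P\Big(\Big|\frac1T\sum_ta_{t,i}y_{t-j,l}\Big|>\frac\lambda2\Big)\le e^{-T}+2e^{-cT\lambda^2}=d^{-n}+2d^{-cA^2},$$
where $c$ depends only on $K$. There are at most $d^3$ triples. For large $A$ and $n$, all these sums are at most $\lambda/2$ in absolute value with probability at least $1-d^{-6}$.

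On this event, comparing the objective (3.2) at its minimizer $\widehat B$ and at $B^\circ$ gives
$$\mathcal L_F(\widehat B)\le\mathcal L_F(B^\circ)+\lambda\big(\|\widehat B-B^\circ\|_1+\|B^\circ\|_1-\|\widehat B\|_1\big)\le\mathcal L_F(B^\circ)+2\lambda\|B^\circ\|_1.$$
The last term is at most $CMn^{-1/20}\le CM/\log n$.

On the complement, comparison with $B=0$ gives
$$\mathcal L_F(\widehat B)\le\frac2T\sum_t(\|y_t\|^2+\|a_t\|^2).$$
The right side has second moment at most $Cd^2$. By Cauchy–Schwarz, the complement contributes at most $Cd^{-2}$ to the expected loss. ∎
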